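# Sharp Propagation of Chaos for Lipschitz Nonlinear Markov Chains in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel of a nonlinear Markov chain on $\mathbf R^d$ is only Wasserstein-Lipschitz in the measure, a particle of the associated $N$-particle system can be as far as $N^{-1/d}$ from its mean-field limit. We show that this curse of dimensionality is a one-particle bias and does not govern how fast the particles become independent. With smoothing noise, any $q$ particles are within $\mathcal O(q/N)$ of the product of their marginals in total variation. This rate is optimal, requires no differentiability, and is uniform in time for contractive kernels. Without smoothing, the optimal exponent of $N$ is $1/2$. The main tool is an inequality valid for every exchangeable law, which turns a bounded $N$-particle relative entropy into the rate $q/N$, where subadditivity gives only $\sqrt{q/N}$. We apply it to McKean-Vlasov diffusions with Lipschitz drift and to their Euler-Maruyama schemes, uniformly in the step size.

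## 1. Introduction

Let $K_\eta$ be a family of Markov kernels on $\mathbf R^d$ indexed by probability measures, and let $\eta_{n+1}=\eta_nK_{\eta_n}$ be its mean-field flow. In the associated particle system, $X^1_0,\dots,X^N_0$ are i.i.d. with law $\eta_0$, and at each step the particles move independently according to
$$X^i_{n+1}\sim K_{m(X_n)}(X^i_n,\bullet),\qquad m(X_n):=\frac1N\sum_{j=1}^N\delta_{X^j_n}.\tag{1.1}$$
Write $\eta^{N,q}_n:=\mathrm{Law}(X^1_n,\dots,X^q_n)$.

Vuckovic [25] showed that Lipschitz regularity and moment bounds give $\mathbf W_1(\eta_n^{N,q},\eta_n^{\otimes q})\lesssim qN^{-1/d}$ for $d\ge3$, and asked how the dimension might be removed from the exponent. Much faster rates are known for pairwise or smooth interactions, where $q/N$ is the sharp order [17, 2]. In the Lipschitz class, however, the distance to $\eta_n$ can be of order $N^{-1/d}$ already for $q=1$, even with Gaussian noise.

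The distance to $\eta_n^{\otimes q}$ mixes two effects: the dependence between particles, and the bias of the marginal $\eta_n^{N,1}$. Chaos refers to the first. We determine its rate in the Lipschitz class.

**Main Result.** For Lipschitz kernels with smoothing noise, Theorem 2.7 proves
$$\big\|\eta_n^{N,q}-(\eta_n^{N,1})^{\otimes q}\big\|_{TV}\lesssim\frac qN,\qquad \big\|\eta_n^{N,q}-\hat\eta_n^{\otimes q}\big\|_{TV}\lesssim\sqrt{\frac qN}.$$
Here $\hat\eta_n$ is the flow of an explicit, $N$-dependent *renormalized* nonlinear Markov chain. With no smoothing, Theorem 2.8 shows that a fixed number of particles is within $\mathcal O(\sqrt{\log N/N})$ of independence in $\mathbf W_1$. All three exponents of $N$ are optimal.

The rate $q/N$ comes from a statement that involves no dynamics. If $P_N$ is any exchangeable law, with $q$-particle marginals $P_q$, and $H:=\mathbf{KL}(P_N\|P_1^{\otimes N})$, then
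$$\|P_q-P_1^{\otimes q}\|_{TV}\le\frac qN\big(2\sqrt H+5H\big).\tag{1.2}$$

**Applications.** We obtain the rate $q/N$ on path space for McKean-Vlasov particle systems with constant diffusion and a drift that is Lipschitz in the state and $\mathbf W_1$- or $\mathbf W_2$-Lipschitz in the measure. The constant is linear in $d$. Under dissipativity, the estimate for time marginals is uniform in time.

### 1.1 Related Work

**Continuous Time.** For Wasserstein-Lipschitz drifts, Sznitman's coupling [22] gives the dimension-dependent rates of empirical measures [13]. Dimension-free concentration holds in this class [7], which controls covariances of Lipschitz observables but not joint laws in total variation.

Global entropy bounds such as those of [15] give the rate $\sqrt{q/N}$ by subadditivity. Lacker [17] introduced a hierarchy of local entropies to reach $q/N$ for pairwise interactions. This was made uniform in time in [19] and extended to smooth nonlinear functionals by Arnese and Lacker [2]. Those results bound the entropy relative to the true limit, a stronger conclusion that is false in our setting. Correlation functions for pairwise interactions are estimated in [20, 12]. To our knowledge, the rate $q/N$ was not known for interactions that are merely Lipschitz.

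**Discrete Time.** Entropy estimates and sharp expansions for Feynman-Kac systems are in [8, 9]. Tenaglia and Tanzi [23] prove a time-uniform $N^{-1/2}$ rate for noisy maps with pairwise coupling. Our renormalized chain is a discrete-time variant of the independent projection of [18, 16], and Proposition 2.5 is close in spirit to the estimates there.

**Exchangeable Laws.** The order $q/N$ goes back to Diaconis and Freedman [10]. The first half of the proof of (1.2) is the conditioning argument behind information-theoretic de Finetti theorems [21, 5, 3], which approximates $P_q$ by a *mixture* of products. We add a second-order expansion that collapses this mixture to a single product at the same rate. When the $N$-particle density is bounded in $L^2$, a similar gain follows from orthogonal decompositions; see [6, 14, 26] for $L^2$ methods. We have not found (1.2) in the literature.

### 1.2 Plan of the Paper

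Section 2 proves (1.2) and the main results, and shows that they are sharp. Section 3 treats uniformity in time. Section 4 treats McKean-Vlasov systems. A standard concentration estimate is proved in Appendix A.

## 2. Propagation of Chaos

### 2.1 Preliminaries

**Notation.** Throughout, $N\ge2$. We set $\|\mu-\nu\|_{TV}:=\sup_A|\mu(A)-\nu(A)|$. Wasserstein distances on $(\mathbf R^d)^q$ use the Euclidean norm, and $\mathrm{Var}(\mu)$ is the trace of the covariance of $\mu$.

We use the chain rule and joint convexity of $\mathbf{KL}$, together with the standard inequalities
$$2\|\mu-\nu\|_{TV}^2\le \mathbf{KL}(\mu\|\nu),\qquad \int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathbf{KL}(\mu\|\nu),\qquad \mu(F)\le\mathbf{KL}(\mu\|\nu)+\log\nu(e^F).\tag{2.1}$$
If all $q$ marginals of $\gamma$ equal $\rho$, then for any $\pi$,
$$\mathbf{KL}(\gamma\|\pi^{\otimes q})=\mathbf{KL}(\gamma\|\rho^{\otimes q})+q\,\mathbf{KL}(\rho\|\pi).\tag{2.2}$$

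A random variable $F$ is *$s$-sub-Gaussian* if $\log\mathbf Ee^{t(F-\mathbf EF)}\le st^2/2$ for all real $t$. A law $\nu$ satisfies $T_1(\lambda)$ if every 1-Lipschitz function is $\lambda$-sub-Gaussian under $\nu$. Equivalently [4], $\mathbf W_1(\rho,\nu)^2\le2\lambda\mathbf{KL}(\rho\|\nu)$ for all $\rho$.

We say that $F$ has *Lipschitz vector* $\ell$ if $|F(x)-F(y)|\le\sum_i\ell_i\|x^i-y^i\|$. Integrating one coordinate at a time shows that such an $F$ is $\lambda\|\ell\|^2$-sub-Gaussian under any product of $T_1(\lambda)$ laws.

**Assumptions.** We state in each result which of the following are used. The kernels may depend on time, provided the constants do not; we suppress this in the notation.

**L (Lipschitz regularity).** For all $x,y\in\mathbf R^d$ and $\mu,\nu\in\mathcal P_1(\mathbf R^d)$,
$$\mathbf W_1(K_\mu(x,\bullet),K_\nu(y,\bullet))\le c\|x-y\|+C\,\mathbf W_1(\mu,\nu).$$

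**T (Tails).** The laws $\eta_0$ and $K_\mu(x,\bullet)$ satisfy $T_1(\lambda)$ for a common $\lambda>0$.

**S (Lipschitz regularity with smoothing).** We have $v_0:=\mathrm{Var}(\eta_0)<\infty$ and $K_\mu(x,\bullet)=Q_{\theta(x,\mu)}$, where $\theta$ takes values in a closed convex subset $\Theta$ of a separable Hilbert space and
$$\|\theta(x,\mu)-\theta(y,\nu)\|\le c\|x-y\|+C\,\mathbf W_1(\mu,\nu).$$
The laws $(Q_u)_{u\in\Theta}$ satisfy
$$\mathbf W_2(Q_u,Q_{u'})\le\|u-u'\|,\qquad\mathbf{KL}(Q_u\|Q_{u'})\le\Lambda^2\|u-u'\|^2,\qquad \mathrm{Var}(Q_u)\le\sigma^2.$$

Assumption L is condition R2 of [25], and S implies L. We write $\tau:=c+C$.

The basic example of S is $X_{n+1}=\theta(X_n,\eta_n)+Z_n$, where $Z_n$ has finite variance and density $e^{-U}$ with $\nabla U$ Lipschitz. Gaussian kernels with bounded, uniformly elliptic covariance are also covered, by letting $\theta$ consist of the mean and the square root of the covariance.

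**Basic Constructions.** For a function $\psi(x,\mu)$, define its renormalization by
$$\hat\psi(x,\eta):=\mathbf E\,\psi\big(x,m(Y^1,\dots,Y^N)\big),\qquad Y^i\overset{iid}\sim\eta .$$
Under S, the *renormalized chain* has kernel $\hat K_\eta(x,\bullet):=Q_{\hat\theta(x,\eta)}$ and flow
$$\hat\eta_0:=\eta_0,\qquad\hat\eta_{n+1}:=\hat\eta_n\hat K_{\hat\eta_n}.$$
This is a closed, deterministic evolution of measures on $\mathbf R^d$.

### 2.2 A Tensorization Inequality

In this subsection, $X^1,\dots,X^N$ are exchangeable random variables in a Polish space $E$. We write
$$P_q:=\mathrm{Law}(X^1,\dots,X^q),\qquad\nu:=P_1,\qquad H_q:=\mathbf{KL}(P_q\|\nu^{\otimes q}),\qquad H:=H_N,$$
and assume $H<\infty$. By (2.2), $H\le\mathbf{KL}(P_N\|\pi^{\otimes N})$ for every $\pi$.

Let $\rho_k:=\mathrm{Law}(X^N|X^1,\dots,X^k)$ for $0\le k<N$. Exchangeability and the chain rule give
$$a_k:=\mathbf E\,\mathbf{KL}(\rho_k\|\nu)=H_{k+1}-H_k.$$
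Since $\rho_k$ is a martingale, $a_k$ is nondecreasing by convexity. The $a_k$ sum to $H$, so
$$a_k\le\frac H{N-k},\qquad H_q\le\frac qNH.\tag{2.3}$$

The first lemma shows that conditioning on a suitable number of particles makes the others almost independent, while barely changing their marginal.

**Lemma 2.1.** *Let $2\le q\le N/2$. There are random laws $\gamma$ on $E^q$ and $\rho$ on $E$ with $\mathbf E\gamma=P_q$, $\mathbf E\rho=\nu$, and*
$$\mathbf E\,\mathbf{KL}(\gamma\|\rho^{\otimes q})\le\frac{8q^2H}{N^2},\qquad\mathbf E\,\mathbf{KL}(\rho\|\nu)\le\frac{2H}N.$$

*Proof.* Let $\gamma_k:=\mathrm{Law}(X^{k+1},\dots,X^{k+q}|X^1,\dots,X^k)$. Its marginals all equal $\rho_k$. By the chain rule and (2.2),
$$I_k:=\mathbf E\,\mathbf{KL}(\gamma_k\|\rho_k^{\otimes q})=H_{k+q}-H_k-qa_k=\sum_{j=1}^{q-1}(a_{k+j}-a_k).$$
Put $M:=\lfloor(N-q+2)/2\rfloor$. The sum over $k$ telescopes, and (2.3) gives
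$$\sum_{k=0}^{M-1}I_k=\sum_{j=1}^{q-1}\sum_{l=0}^{j-1}(a_{M+l}-a_l)\le\frac{q^2}2a_{M+q-2}\le\frac{q^2H}{2(N-q+2-M)}.$$
Both $M$ and $N-q+2-M$ are at least $N/4$. Hence $I_k\le8q^2H/N^2$ for some $k<M$. Since $M\le N/2$, we also have $a_k\le2H/N$. Take $\gamma=\gamma_k$ and $\rho=\rho_k$. ∎

The distance from $\rho^{\otimes q}$ to $\nu^{\otimes q}$ can still be of order $\sqrt{q/N}$. Its leading term, however, is linear in $\rho-\nu$ and vanishes on averaging.

**Lemma 2.2.** *Let $\rho$ be a random law with $\mathbf E\rho=\nu$ and $a:=\mathbf E\,\mathbf{KL}(\rho\|\nu)<\infty$. Then*
$$\|\mathbf E\rho^{\otimes q}-\nu^{\otimes q}\|_{TV}\le(1+\sqrt2)\,qa.$$
*If $E=\mathbf R^d$ and $\nu$ satisfies $T_1(\lambda)$, then also $\mathbf W_1(\mathbf E\rho^{\otimes q},\nu^{\otimes q})\le\frac43\sqrt\lambda\,q^{3/2}a$.*

*Proof.* Define the signed measure of zero mass
$$R:=\rho^{\otimes q}-\nu^{\otimes q}-\sum_{k=1}^q\nu^{\otimes(k-1)}\otimes(\rho-\nu)\otimes\nu^{\otimes(q-k)}.$$
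Then $\mathbf ER=\mathbf E\rho^{\otimes q}-\nu^{\otimes q}$, so it suffices to bound $R$ for a fixed $\rho\ll\nu$.

Let $u:=\sqrt{d\rho/d\nu}-1$ and $h:=\nu(u^2)$. Then $\nu(u)=-h/2$ and $h\le2\wedge\mathbf{KL}(\rho\|\nu)$. On $(E^q,\nu^{\otimes q})$, put $u_k:=u(x^k)$ and $S_k:=\prod_{i\le k}(1+u_i)$, with $S_0=1$. Independence gives
$$\|S_k-1\|_{L^2}^2=2-2(1-h/2)^k\le 2\wedge kh.\tag{2.4}$$
The density of $R$ is
$$S_q^2-1-\sum_k(2u_k+u_k^2)=2\sum_k(S_{k-1}-1)u_k+(S_q-1)^2-\sum_ku_k^2,$$
where we used $S_q-1=\sum_kS_{k-1}u_k$. Each of the last two terms has $L^1$ norm at most $qh$.

For the first term, write $u_k=(u_k+h/2)-h/2$. The functions $(S_{k-1}-1)(u_k+h/2)$ are orthogonal, with squared norms at most $(k-1)h^2$. Together with (2.4), this gives
$$\Big\|\sum_k(S_{k-1}-1)u_k\Big\|_{L^2}\le\frac{qh}{\sqrt2}+\frac h2\cdot q\sqrt2=\sqrt2\,qh.$$
The density of $R$ therefore has $L^1$ norm at most $(2+2\sqrt2)qh$. Since $R$ has zero mass, $|R(A)|\le(1+\sqrt2)qh$ for every $A$. Taking expectations proves the first claim.

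For the second claim, telescope $\rho^{\otimes q}-\nu^{\otimes q}$ to obtain
$$R=\sum_{k=2}^q\big(\rho^{\otimes(k-1)}-\nu^{\otimes(k-1)}\big)\otimes(\rho-\nu)\otimes\nu^{\otimes(q-k)}.$$
Tested against a 1-Lipschitz function, the $k$-th term is at most
$$2\|\rho^{\otimes(k-1)}-\nu^{\otimes(k-1)}\|_{TV}\,\mathbf W_1(\rho,\nu)\le2\sqrt{(k-1)\lambda}\;\mathbf{KL}(\rho\|\nu),$$
by Pinsker's inequality and $T_1(\lambda)$. Now sum over $k$ and take expectations. ∎

**Theorem 2.3.** *For every exchangeable law and every $1\le q\le N$,*
$$\|P_q-\nu^{\otimes q}\|_{TV}\le\frac qN\big(2\sqrt H+5H\big).$$
*If $E=\mathbf R^d$ and $\nu$ satisfies $T_1(\lambda)$, then also*
$$\mathbf W_1(P_q,\nu^{\otimes q})\le\sqrt\lambda\,\frac{q^{3/2}}N\big(8\sqrt H+14H\big).$$

*Proof.* The case $q=1$ is trivial. If $q>N/2$, the two distances are at most $\sqrt{H/2}$ and $\sqrt{2q\lambda H}$, because $\nu^{\otimes q}$ satisfies $T_1(q\lambda)$. These bounds imply the claims.

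Otherwise, take $\gamma,\rho$ from Lemma 2.1. Pinsker's inequality gives
$$\|P_q-\mathbf E\rho^{\otimes q}\|_{TV}\le\mathbf E\|\gamma-\rho^{\otimes q}\|_{TV}\le\frac{2q\sqrt H}N.$$
Lemma 2.2 with $a\le2H/N$ adds at most $5qH/N$. This proves the first claim.

For the second, let $F$ be 1-Lipschitz with $\nu^{\otimes q}(F)=0$. It is $q\lambda$-sub-Gaussian under $\nu^{\otimes q}$, so $\nu^{\otimes q}(e^{F^2/(4q\lambda)})\le\sqrt2$. By (2.1), every law $\mu$ on $E^q$ satisfies
$$\mu(F^2)\le4q\lambda\big(\mathbf{KL}(\mu\|\nu^{\otimes q})+\tfrac12\big).$$
Since $H_q\le H$ and $q\,\mathbf E\,\mathbf{KL}(\rho\|\nu)\le H$, both $P_q(F^2)$ and $\mathbf E\rho^{\otimes q}(F^2)$ are at most $4q\lambda(H+\frac12)$.

Write $d\gamma-d\rho^{\otimes q}$ as the product of the difference and the sum of the square roots. The Cauchy-Schwarz inequality and (2.1) give
$$\begin{aligned}|P_q(F)-\mathbf E\rho^{\otimes q}(F)|&\le\big(\mathbf E\,\mathbf{KL}(\gamma\|\rho^{\otimes q})\big)^{1/2}\big(2P_q(F^2)+2\mathbf E\rho^{\otimes q}(F^2)\big)^{1/2}\\&\le\sqrt\lambda\,\frac{q^{3/2}}N\big(8\sqrt H+8\sqrt2H\big).\end{aligned}$$
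Lemma 2.2 adds at most $\frac83\sqrt\lambda\,q^{3/2}H/N$, and $8\sqrt2+\frac83<14$. ∎

**Remark.** The theorem applies to any exchangeable system with an $\mathcal O(1)$ entropy bound relative to *some* product law. This includes the singular systems of [15], such as the viscous vortex model. If in addition $\|\nu-\pi\|_{TV}=\mathcal O(1/N)$, then $\|P_q-\pi^{\otimes q}\|_{TV}=\mathcal O(q/N)$. Given a global entropy bound, sharp propagation of chaos in total variation thus reduces to an estimate on one particle.

### 2.3 Main Result

Under S, the entropy relative to $\eta_n^{\otimes N}$ need not be bounded in $N$. Theorem 2.3 lets us choose the product law, and we choose $\hat\eta_n^{\otimes N}$. Renormalization removes the bias of the sampled interaction, so that only its variance remains.

**Lemma 2.4.** *Let $\psi$ take values in a separable Hilbert space, with $\|\psi(x,\mu)-\psi(x,\nu)\|\le C\,\mathbf W_p(\mu,\nu)$, and let $Y^1,\dots,Y^N$ be i.i.d. with law $\eta$. Suppose that either*

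1. *$p=1$ and $\mathrm{Var}(\eta)\le v$; or*
2. *$p=2$, $\psi$ is $\mathbf R^d$-valued, and $\eta$ satisfies the Poincaré inequality $\mathrm{Var}_\eta(f)\le(v/d)\,\eta(\|\nabla f\|^2)$.*

*Then $\sum_i\mathbf E\|\psi(Y^i,m(Y))-\hat\psi(Y^i,\eta)\|^2\le9C^2v$.*

*Proof.* We first show that, for fixed $x$, the variance of $\psi(x,m(Y))$ is at most $C^2v/N$.

In the first case, replacing $Y^j$ by an independent copy $\tilde Y^j$ changes $\psi$ by at most $C\|Y^j-\tilde Y^j\|/N$. The claim follows from the Efron-Stein inequality, applied to each coordinate in an orthonormal basis. In the second case, each of the $d$ components is a $C/\sqrt N$-Lipschitz function of $Y$, and the Poincaré inequality tensorizes.

In both cases $\mathrm{Var}(\eta)\le v$. Let $Y'$ be $Y$ with $Y^i$ replaced by an independent copy. Then $\mathbf E\,\mathbf W_p(m(Y),m(Y'))^2\le2v/N$, and $Y'$ is independent of $Y^i$. Hence the $i$-th term is at most $(\sqrt2+1)^2C^2v/N$. ∎

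Under S, define
$$v_{k+1}:=c^2v_k+\sigma^2,\qquad B_n:=3\Lambda C\sum_{k=0}^{n-1}\tau^{n-1-k}\sqrt{v_k}.$$
These numbers do not depend on $N$.

**Proposition 2.5.** *Under S, $\mathbf{KL}(\eta_n^{N,N}\|\hat\eta_n^{\otimes N})\le B_n^2$ for all $n$ and $N$.*

*Proof.* The map $\hat\theta(\cdot,\eta)$ is $c$-Lipschitz, and hence so is the mean of $\hat K_\eta(x,\bullet)$ as a function of $x$. The law of total variance then gives $\mathrm{Var}(\hat\eta_k)\le v_k$ by induction.

Set $Y_0:=X_0$. Given the past, draw the pairs $(X^i_{k+1},Y^i_{k+1})$ independently from $\mathbf W_2$-optimal couplings of $Q_{u^i_k}$ and $Q_{\hat u^i_k}$, where
$$u^i_k:=\theta(X^i_k,m(X_k)),\qquad\hat u^i_k:=\hat\theta(Y^i_k,\hat\eta_k).$$
These couplings can be chosen measurably [24, Corollary 5.22]. Then $X$ follows (1.1), and $Y_k$ has law $\hat\eta_k^{\otimes N}$. Put
$$e_k^2:=\sum_i\mathbf E\|X^i_k-Y^i_k\|^2,\qquad D_k^2:=\sum_i\mathbf E\|u^i_k-\hat u^i_k\|^2.$$

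Insert $\theta(Y^i_k,m(Y_k))$ between $u^i_k$ and $\hat u^i_k$. Since $N\,\mathbf W_1(m(X_k),m(Y_k))^2\le\sum_i\|X^i_k-Y^i_k\|^2$, Lemma 2.4 gives
$$e_{k+1}\le D_k\le\tau e_k+3C\sqrt{v_k}.$$
As $e_0=0$, it follows that $\Lambda D_{n-1}\le B_n$ for $n\ge1$. Finally, by joint convexity,
$$\mathbf{KL}(\eta_n^{N,N}\|\hat\eta_n^{\otimes N})\le\mathbf E\sum_i\mathbf{KL}\big(Q_{u^i_{n-1}}\|Q_{\hat u^i_{n-1}}\big)\le\Lambda^2D_{n-1}^2.\qquad∎$$

The Wasserstein estimates use the following lemma, which is proved in Appendix A.

**Lemma 2.6.** *Assume L and T, and set $\lambda_n:=\lambda\sum_{k=0}^n\tau^{2k}$. If $F$ has Lipschitz vector $\ell$, then $F(X_n)$ is $\lambda_n\|\ell\|^2$-sub-Gaussian. In particular, $\eta_n^{N,1}$ satisfies $T_1(\lambda_n)$.*

**Theorem 2.7.** *Assume S. For all $n\ge0$ and $1\le q\le N$,*
$$\|\eta_n^{N,q}-(\eta_n^{N,1})^{\otimes q}\|_{TV}\le\frac qN\big(2B_n+5B_n^2\big),\qquad\|\eta_n^{N,q}-\hat\eta_n^{\otimes q}\|_{TV}\le B_n\sqrt{\frac q{2N}}.$$
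*If T also holds, then*
$$\mathbf W_1\big(\eta_n^{N,q},(\eta_n^{N,1})^{\otimes q}\big)\le\sqrt{\lambda_n}\,\frac{q^{3/2}}N\big(8B_n+14B_n^2\big).$$

*Proof.* The law $\eta_n^{N,N}$ is exchangeable, and $H\le B_n^2$ by (2.2) and Proposition 2.5. The first and third bounds follow from Theorem 2.3 and Lemma 2.6. For the second, (2.2) and (2.3) give $\mathbf{KL}(\eta_n^{N,q}\|\hat\eta_n^{\otimes q})\le qB_n^2/N$, and we apply Pinsker's inequality. ∎

Without smoothing, $H$ may be infinite. The dimension can still be removed from the exponent, because conditioning on the rounded positions of a few particles reveals only $\mathcal O(\log N)$ bits.

**Theorem 2.8.** *Assume L and T. For all $n\ge0$ and $1\le q\le N/2$,*
$$\mathbf W_1\big(\eta_n^{N,q},(\eta_n^{N,1})^{\otimes q}\big)\le2q^{3/2}\sqrt{\frac{d\lambda_n\log(35N)}N}.$$

*Proof.* Drop the index $n$ from the particles, and write $P_j:=\eta_n^{N,j}$ and $\nu:=P_1$. Fix $1\le j<q$.

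For 1-Lipschitz $f$, the average $A:=(N-j)^{-1}\sum_{i>j}f(X^i)$ is $2\lambda_n/N$-sub-Gaussian by Lemma 2.6. Let $G\in\sigma(X^1,\dots,X^j)$ have positive probability. Exchangeability gives $\mathbf E[f(X^{j+1})|G]=\mathbf E[A|G]$. Apply the last inequality of (2.1) to $tA$ and $\mathbf P(\,\cdot\,|G)$, and optimize over $t$ and $f$. This gives
$$\mathbf W_1\big(\mathrm{Law}(X^{j+1}|G),\nu\big)\le2\sqrt{\lambda_n\log(1/\mathbf P(G))/N}.\tag{2.5}$$

Round the $jd$ real coordinates of $(X^1,\dots,X^j)$ to the nearest multiple of $\varepsilon:=\sqrt{\lambda_n/N}$. Each coordinate has variance at most $\lambda_n$. It therefore becomes $\varepsilon V$, where $V$ is an integer variable of standard deviation at most $\sqrt N+\frac12$.

The Shannon entropy of $V$ equals the differential entropy of $V$ plus an independent uniform variable on $[0,1]$. By the Gaussian maximum-entropy bound, it is at most
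$$\tfrac12\log\Big(2\pi e\big((\sqrt N+\tfrac12)^2+\tfrac1{12}\big)\Big)\le\tfrac12\log(35N).$$
So the rounded vector has entropy at most $\frac{jd}2\log(35N)$.

Rounding moves each of $P_{j+1}$ and $P_j\otimes\nu$ by at most $\varepsilon\sqrt{jd}/2$ in $\mathbf W_1$. Averaging (2.5) over the rounding cells and using Jensen's inequality gives
$$\mathbf W_1(P_{j+1},P_j\otimes\nu)\le\sqrt{jd\lambda_n/N}\,\Big(1+\sqrt{2\log(35N)}\Big).$$
To conclude, use $\mathbf W_1(P_q,\nu^{\otimes q})\le\sum_{j<q}\mathbf W_1(P_{j+1},P_j\otimes\nu)$ and $\sum_{j<q}\sqrt j\le\frac23q^{3/2}$. ∎

### 2.4 Sharpness and Rates

Write $\bar\mu:=\int x_1\,\mu(dx)$ for the mean of the first coordinate, and $\mathcal N_t:=\mathcal N((t,0,\dots,0),I_d)$. The function $\phi(t):=\mathcal N_t(\operatorname{sign}x_1)$ is odd and increasing, with $\phi(t)=\sqrt{2/\pi}\,t+\mathcal O(|t|^3)$.

Since $\mathcal N_t$ has a bounded density, there is $c_d\in(0,1]$ such that any $N$ balls of radius $2c_dN^{-1/d}$ carry at most half of its mass. Hence
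$$\mathbf W_1(m(x),\mathcal N_t)\ge\varepsilon_N:=c_dN^{-1/d}\qquad\text{for all }x\in(\mathbf R^d)^N,\ t\in\mathbf R.\tag{2.6}$$

**Proposition 2.9.** *Let $\eta_0=\mathcal N_0$. The first three kernels below satisfy S and T, and the fourth satisfies L and T.*

1. *(The rate $q/N$.) Let $d=1$ and $K_\mu(x,\bullet)=\mathcal N_{\sqrt a\,\bar\mu}$, with $0<a\le N$. Then $P_N:=\eta_1^{N,N}$ satisfies $\sqrt H+H\le a$, and $\|P_q-P_1^{\otimes q}\|_{TV}\gtrsim1\wedge(qa/N)$ for $2\le q\le N$.*
2. *(The bias.) If $K_\mu(x,\bullet)=\mathcal N_{\mathbf W_1(\mu,\mathcal N_0)}$, then $\|\eta_1^{N,1}-\eta_1\|_{TV}\gtrsim N^{-1/d}$.*
3. *(The renormalized chain.) Let $d=1$, and use $\mathcal N_{\bar\mu}$ at the first step and $\mathcal N_{|\bar\mu|}$ at the second. Then $\|\eta_2^{N,1}-\hat\eta_2\|_{TV}\gtrsim N^{-1/2}$ for large $N$.*
4. *(No smoothing.) If $d=1$ and $K_\mu(x,\bullet)=\delta_{\bar\mu}$, then $\mathbf W_1(\eta_1^{N,2},(\eta_1^{N,1})^{\otimes2})\ge\sqrt{2/(\pi N)}$.*

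*Proof.* 1. We have $X_1^i=\xi_i+\sqrt{a/N}\,\xi_0$ with independent standard normal variables $\xi_i$. Thus
$$H=\tfrac N2\log(1+a/N)-\tfrac12\log(1+a)\le\tfrac12\big(a-\log(1+a)\big)\le\tfrac a2\wedge\tfrac{a^2}4.$$
The statistic $q^{-1/2}\sum_{i\le q}x^i$ is centred normal, with variance $1+qa/N$ under $P_q$ and $1+a/N$ under $P_1^{\otimes q}$. The ratio $r$ of these variances is at least $1+qa/(4N)$. The total variation distance is therefore at least $\mathbf P(r^{-1/2}<|\xi_0|\le1)\gtrsim1\wedge(r-1)$.

2. Here $\eta_1=\mathcal N_0$, whereas $\eta_1^{N,1}(\operatorname{sign}x_1)\ge\phi(\varepsilon_N)$ by (2.6).

3. Here $\hat\eta_1=\mathcal N_0$ and $\hat\eta_2=\mathcal N_{\sqrt{2/(\pi N)}}$. The particle mean at time 1 has law $\mathcal N(0,2/N)$. Hence
$$(\eta_2^{N,1}-\hat\eta_2)(\operatorname{sign}x)=\tfrac2\pi(\sqrt2-1)N^{-1/2}+\mathcal O(N^{-3/2}).$$

4. Here $X_1^1=X_1^2\sim\mathcal N(0,1/N)$. Test against $|x^1-x^2|/\sqrt2$. ∎

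The first example shows that (1.2) is optimal up to a universal constant, and that neither $\sqrt H$ nor $H$ can be dropped from it. We do not know whether the logarithm in Theorem 2.8 is needed.

## 3. Uniform Propagation of Chaos

**Corollary 3.1.** *If $\tau=c+C<1$, then Theorems 2.7 and 2.8 hold uniformly in $n$, with*
$$B_n\le\frac{3\Lambda C}{1-\tau}\Big(v_0+\frac{\sigma^2}{1-c^2}\Big)^{1/2},\qquad\lambda_n\le\frac\lambda{1-\tau^2}.$$

*Proof.* Sum the geometric series defining $v_k$, $B_n$ and $\lambda_n$. ∎

Given bounded moments, the estimate of [25] is uniform in time as soon as the iterates of $\Phi[\mu]:=\mu K_\mu$ have summable Lipschitz constants. This weaker condition does not suffice for a dimension-free rate, even when the mean-field flow reaches equilibrium in two steps.

**Proposition 3.2.** *For each $d\ge3$, there is a time-homogeneous kernel satisfying S and T such that $\Phi\circ\Phi\equiv\mathcal N_0$ and, for $\eta_0=\mathcal N_0$,*
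$$\sup_n\|\eta_n^{N,2}-(\eta_n^{N,1})^{\otimes2}\|_{TV}\gtrsim N^{-2/d}.$$

*Proof.* Define
$$\Delta(\mu):=1\wedge\inf_t\mathbf W_1(\mu,\mathcal N_t),\qquad g(\mu):=\max\{-\Delta(\mu),\min\{2\bar\mu,\Delta(\mu)\}\},$$
and let $K_\mu(x,\bullet):=\mathcal N_{g(\mu)}$. The function $g$ is 2-Lipschitz for $\mathbf W_1$ and vanishes at every $\mathcal N_t$. So S and T hold, and $\Phi\circ\Phi\equiv\mathcal N_0$.

Let $g_n:=g(m(X_n))$ and $z_n:=\sqrt N\,\overline{m(X_n)}$. Then $z_0=\xi_0$ and $z_{n+1}=\sqrt Ng_n+\xi_{n+1}$, with i.i.d. standard normal $\xi_n$. By (2.6),
$$\sqrt Ng_n\ge(2z_n)\wedge(\sqrt N\varepsilon_N)\qquad\text{whenever }z_n\ge0.$$

The event $\{\xi_0\ge3,\ \xi_k\ge-k\text{ for all }k\ge1\}$ has a probability $p_0>0$ that does not depend on $N$. Let $n$ be the first index with $2(2^n+n+2)\ge\sqrt N\varepsilon_N$. On this event, induction gives $z_k\ge2^k+k+2$ for $k\le n$, and so $g_n\ge\varepsilon_N$.

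By reflection symmetry in the first coordinate, $s(x):=\operatorname{sign}x_1$ has mean zero under $\eta^{N,1}_{n+1}$. On the other hand,
$$\mathbf E\big[s(X^1_{n+1})s(X^2_{n+1})\big]=\mathbf E\,\phi(g_n)^2\ge p_0\,\phi(\varepsilon_N)^2\gtrsim N^{-2/d}.\qquad∎$$

## 4. McKean-Vlasov SDEs and Their Euler-Maruyama Schemes

Consider the particle system
$$dX^i_t=b(X^i_t,m(X_t))\,dt+\sqrt2\,dB^i_t\tag{4.1}$$
and its Euler-Maruyama scheme with step $\delta\in(0,1]$,
$$X^i_{k+1}=X^i_k+\delta\,b(X^i_k,m(X_k))+\sqrt{2\delta}\,Z^i_k,\qquad Z^i_k\overset{iid}\sim\mathcal N(0,I_d).\tag{4.2}$$
Both start from $\eta_0^{\otimes N}$. A direct use of Theorem 2.7 would involve $\Lambda^2=1/(4\delta)$. To obtain bounds uniform in $\delta$, we spread the smoothing over a unit of time by a coupling with a change of drift, in the manner of [1].

**Assumption 4.1.** Let $p\in\{1,2\}$.

**MV1.** $\|b(x,\mu)-b(y,\nu)\|\le L\|x-y\|+L'\,\mathbf W_p(\mu,\nu)$.

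**MV2.** $\langle x-y,b(x,\mu)-b(y,\mu)\rangle\le-\kappa\|x-y\|^2$ for some $\kappa\in[-L,L]$.

**MV3.** If $p=1$, then $\mathrm{Var}(\eta_0)\le v_0$. If $p=2$, then $\eta_0$ satisfies a Poincaré inequality with constant $v_0/d$.

Condition MV2 always holds with $\kappa=-L$. The drift $-\nabla V-\nabla W*\mu$ studied in [25] is the special case $p=1$, $L=C_V+C_W$, $L'=C_W$, $\kappa=\lambda_V+\lambda_W$, in the notation used there.

Write $\eta^{N,q}_{[0,T]}$ for the law of the trajectories of $q$ particles up to time $T$, and $\eta_t^{N,q}$ for its marginal at time $t$. For (4.2), step $k$ corresponds to time $k\delta$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. There is $\Gamma_T$, depending only on $T,L,L'$, such that both (4.1) and (4.2) satisfy*
$$\big\|\eta_{[0,T]}^{N,q}-(\eta_{[0,T]}^{N,1})^{\otimes q}\big\|_{TV}\le\Gamma_T\,(d+v_0)\,\frac qN,\qquad1\le q\le N.$$
*Suppose also that $\kappa>L'$ and, for (4.2), that $\delta\le(\kappa-L')/L^2$. Then there is $\Gamma$, depending only on $L,L',\kappa$, such that*
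$$\sup_t\big\|\eta_t^{N,q}-(\eta_t^{N,1})^{\otimes q}\big\|_{TV}\le\Gamma\,(d+v_0)\,\frac qN.$$

*Proof.* We treat (4.2) first.

*Step 1: coupling.* Let $Y^i$ solve (4.2) with the same initial point and noise as $X^i$, but with drift $\hat b(\cdot,\hat\eta_k)$, where $\hat\eta_k:=\mathrm{Law}(Y^i_k)$. The trajectories $Y^i$ are i.i.d.

The maps $x\mapsto x+\delta b(x,\mu)$, and hence their averages $x\mapsto x+\delta\hat b(x,\eta)$, are Lipschitz with constant
$$c:=(1-2\delta\kappa+\delta^2L^2)^{1/2}\le1+\delta L.$$
Put $v_{k+1}:=c^2v_k+2d\delta$. A $c$-Lipschitz map multiplies variances and Poincaré constants by at most $c^2$, and both are subadditive under convolution. So $\hat\eta_k$ satisfies MV3 with $v_k$ in place of $v_0$.

Let $\Delta_k:=X_k-Y_k\in(\mathbf R^d)^N$ and $e_k:=\|\Delta_k\|_{L^2}$. Write $\mathbf b(x):=(b(x^i,m(x)))_i$ and $\hat{\mathbf b}_k(x):=(\hat b(x^i,\hat\eta_k))_i$. Inserting $b(Y_k^i,m(X_k))$ and $b(Y^i_k,m(Y_k))$, and applying Lemma 2.4, gives
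$$\begin{aligned}e_{k+1}&\le(c+\delta L')e_k+3\delta L'\sqrt{v_k},\\ \|\mathbf b(X_k)-\hat{\mathbf b}_k(Y_k)\|_{L^2}&\le(L+L')e_k+3L'\sqrt{v_k}.\end{aligned}\tag{4.3}$$
By the discrete Gronwall inequality,
$$e_k^2+v_k\lesssim d+v_0\tag{4.4}$$
for $k\delta\le T$, with a constant depending only on $T,L,L'$.

Under the additional hypotheses, let $\beta:=(\kappa-L')/2$. Then
$$c+\delta L'\le1-\delta\kappa+\tfrac12\delta^2L^2+\delta L'\le1-\delta\beta.$$
Hence $v_k\le v_0+2d/\beta$ and $e_k\le3L'\beta^{-1}\sup_j\sqrt{v_j}$. In this case (4.4) holds for all $k$, with a constant depending only on $L,L',\kappa$.

*Step 2: entropy.* Fix $k_0\le n$ and numbers $s_k\in[0,1]$ with $|s_{k+1}-s_k|\le\delta$. Set $U_k:=Y_k+s_k\Delta_k$, and suppose that $U_{k_0}=Y_{k_0}$. Direct substitution gives
$$U_{k+1}=U_k+\delta\,\hat{\mathbf b}_k(U_k)+\delta w_k+\sqrt{2\delta}\,Z_k,$$
where
$$w_k:=\hat{\mathbf b}_k(Y_k)-\hat{\mathbf b}_k(U_k)+s_{k+1}\big(\mathbf b(X_k)-\hat{\mathbf b}_k(Y_k)\big)+\frac{s_{k+1}-s_k}\delta\Delta_k .$$
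By (4.3), $\|w_k\|_{L^2}\le(2L+L'+1)e_k+3L'\sqrt{v_k}$.

The noise $Z_k$ is independent of $(U_{k_0},\dots,U_k,w_k)$. The chain rule, convexity, and the formula for the entropy of a Gaussian shift therefore give
$$\mathbf{KL}\big(\mathrm{Law}(U_{k_0},\dots,U_n)\,\|\,\mathrm{Law}(Y_{k_0},\dots,Y_n)\big)\le\frac\delta4\sum_{k=k_0}^{n-1}\mathbf E\|w_k\|^2\lesssim(n-k_0)\,\delta\,(d+v_0).\tag{4.5}$$

*Step 3: tensorization.* Take $k_0=0$ and $s_k\equiv1$, so that $U=X$. By (4.5), the $N$ exchangeable trajectories up to time $T$ have entropy $\mathcal O(d+v_0)$ relative to a product law. Theorem 2.3, with $E$ the space of trajectories, gives the first claim.

For the second claim, let $J:=\lceil1/\delta\rceil$, so that $J\delta\le2$. The steps $n\le J$ are covered by the first claim. For $n>J$, take $k_0=n-J$ and $s_k=(k-k_0)/J$. Then $U_n=X_n$, so (4.5) gives
$$\mathbf{KL}(\mathrm{Law}(X_n)\|\hat\eta_n^{\otimes N})\lesssim d+v_0$$
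uniformly in $n$. Apply Theorem 2.3 again.

*Step 4: continuous time.* For fixed $N$, the drift $\mathbf b$ is globally Lipschitz. As $\delta=T/n\to0$, the linearly interpolated scheme therefore converges in law to (4.1) in $C([0,T];(\mathbf R^d)^N)$. Its marginals, and products of its marginals, converge weakly too. Total variation is jointly lower semicontinuous under weak convergence, and our constants do not depend on $\delta$. So both bounds pass to the limit. ∎

## Appendix A. Auxiliary Results

The following argument is standard; see [11] and [23, Section 2].

*Proof of Lemma 2.6.* Let $\mathsf P$ be the transition kernel of (1.1), and let $F$ have Lipschitz vector $\ell$. Coupling each coordinate optimally and using L gives
$$|\mathsf PF(x)-\mathsf PF(y)|\le\sum_i\ell_i\Big(c\|x^i-y^i\|+\frac CN\sum_j\|x^j-y^j\|\Big).$$
Thus $\mathsf PF$ has Lipschitz vector $\ell'_j=c\ell_j+\frac CN\sum_i\ell_i$, and $\|\ell'\|\le\tau\|\ell\|$ by the Cauchy-Schwarz inequality.

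Since $\mathsf P(x,\bullet)$ is a product of $T_1(\lambda)$ laws,
$$\mathsf P(e^{tF})\le\exp\big(t\,\mathsf PF+\tfrac12\lambda t^2\|\ell\|^2\big).$$
Apply this successively to $F,\mathsf PF,\dots,\mathsf P^{n-1}F$. Then apply the same product bound to $\mathsf P^nF$ under $\eta_0^{\otimes N}$. The result is
$$\log\mathbf Ee^{tF(X_n)}\le t\,\mathbf EF(X_n)+\tfrac12\lambda t^2\|\ell\|^2\sum_{k=0}^n\tau^{2k}.\qquad∎$$
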